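# Sharp Minimax Regret with an Unknown Link and Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

For experts $p(\langle w,x\rangle)$ with large $d$-dimensional weights, the minimax regret under logarithmic loss has been computed precisely for one link $p$ at a time. We ask what the dimension and the size of the weights cost when the learner must compete with all monotone links at once. For random features in the unit ball and unbounded weights, we prove that the average fixed design regret is
$$\tfrac32(\pi^2T)^{1/3}+\Big(\tfrac23(d-1)-\tfrac7{18}\Big)\log T+O(\log\log T).$$
Each parameter of the direction of $w$ thus costs $\frac23\log T$, in place of the classical $\frac12\log T$. For 1-Lipschitz links and $\|w\|\le T^\alpha$ there is a phase transition at $\alpha=2/3$. Above it the formula persists, and below it the regret is smaller by $T^{1/3-\alpha/2+o(1)}$. The main step shows that the normalized maximum likelihood distributions of two directions separate at angle $T^{-2/3}$, up to logarithmic factors.

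## 1 Introduction

In a regular model every real parameter adds $\frac12\log T$ to the minimax regret (Rissanen, 1996). Large weights change this accounting. Szpankowski (2026) considers experts $p(\langle w,x\rangle)$ with $\|w\|\le R$ and features uniform in the unit ball. For $R$ up to nearly $T$ he obtains the average regret $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$. The formula is the same for the logistic link, the probit link and many others, but in each case the learner is told the link. What do $d$ and $R$ cost if the link, too, is chosen in hindsight?

Orders of magnitude cannot answer this question. The link alone costs order $T^{1/3}$, and both effects lie below that term. We determine them here.

Let $\mathcal P$ be the set of nondecreasing 1-Lipschitz functions $p:\mathbb R\to[0,1]$, and put
$$\mathcal H_R=\{x\mapsto p(\langle w,x\rangle):\ p\in\mathcal P,\ \|w\|\le R\},\qquad 1\le R\le\infty .$$
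This class contains the logistic and probit classes. For $R=\infty$ the Lipschitz condition is no restriction on a finite sample.

The learner knows $x^T=(x_1,\dots,x_T)$ and predicts labels $y_t\in\{0,1\}$ one at a time under logarithmic loss. For a vector $\theta$ of probabilities write $\mathrm{Ber}_\theta(y)=\prod_t\theta_t^{y_t}(1-\theta_t)^{1-y_t}$. By Shtarkov (1987), the minimax regret is $r_T^R(x^T)=\log S_R(x^T)$, where
$$S_R(x^T)=\sum_{y\in\{0,1\}^T}\ \sup_{f\in\mathcal H_R}\mathrm{Ber}_{(f(x_1),\dots,f(x_T))}(y).$$
It lies in $[0,T\log 2]$. Its average over random features is denoted by $\bar r_T^R$.

**Summary of contributions.**

1. With unbounded weights, an unknown direction costs $\frac23(d-1)\log T+O(\log\log T)$ more than a known one.
2. The regret saturates at $R=T^{2/3}$, and for smaller $R$ it falls short of its limit by $T^{1/3}/\sqrt R$. Both statements hold up to logarithmic factors.
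3. We find how sensitive the normalized maximum likelihood (NML) distribution is to the direction. Its values typically change by a bounded factor at angles below $T^{-2/3}$, and two such distributions are almost mutually singular at larger angles, again up to logarithmic factors.

The following heuristic explains the exponents. Under the NML distribution the fitted link is a staircase with about $T^{1/3}$ steps of height $T^{-1/3}$. Turning $w$ by an angle $\delta$ shuffles $m\approx T\delta$ labels at each step, which changes the log-likelihood there by about $T^{-1/3}\sqrt m$. These changes have random signs, so their total variance is $T^{2/3}\delta$. A bound on $\|w\|$ instead spreads each step over $m\approx T^{2/3}/R$ labels. The changes then have the same sign and add up to $\sqrt m$.

**Related work.** For a known link, precise results with large weights are due to Drmota et al. (2025, 2026) and Szpankowski (2026). Chardon et al. (2026) bound the unrestricted logistic Shtarkov sum by $\sum_{j\le d}\binom Tj$ for every design. The class $\mathcal H_R$ is the monotone single-index model, whose learning and estimation were studied by Kalai and Sastry (2009) and Balabdaoui et al. (2019), among others.

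The closest regret bounds concern one fixed ordering of the features. Cesa-Bianchi and Lugosi (2001) treat monotone experts, and Kotłowski et al. (2016) prove the bound $O(T^{1/3}\log^{2/3}T)$ under logarithmic loss. Mixing over all orderings induced by directions gives $O(T^{1/3}\log^{2/3}T+d\log T)$ for $\mathcal H_\infty$. We know of no earlier result fine enough to identify the contribution of a fixed $d$ or of a large $R$.

Our description of a single ordering rests on identities of Bizley (1954) and Spitzer (1956). See Abramson and Pitman (2011) for their Poisson form and Soloff et al. (2019) for related uses in isotonic regression. The saddle point evaluation of a nonparametric Shtarkov sum follows Flajolet and Szpankowski (2002). The new work lies in comparing different orderings. For this we use Talagrand's (1995) inequality and a switching argument of the kind familiar from combinatorial enumeration.

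## 2 Main result

We assume throughout:

**(D)** The dimension $d\ge2$ is fixed. The features $X_t$ are i.i.d. on the unit ball, with a density $g$ satisfying $0<g_-\le g\le g_+<\infty$ there.

Positive constants $c,C$ depend only on $d$ and $g_\pm$ and may change from line to line. The horizon $T$ is sufficiently large.

**Theorem 1.** *Assume (D).*

*(i) Uniformly for $T^{2/3}\log^9T\le R\le\infty$,*
$$\bar r_T^R=\frac32(\pi^2T)^{1/3}+\Big(\frac{2(d-1)}3-\frac7{18}\Big)\log T+O(\log\log T).$$

*(ii) For $1\le R\le T^{2/3}/\log^8T$,*
$$\frac{c}{\log^2T}\cdot\frac{T^{1/3}}{\sqrt R}\ \le\ \bar r_T^\infty-\bar r_T^R\ \le\ C\log^3T\cdot\frac{T^{1/3}}{\sqrt R}.$$

We do not claim that the powers of $\log T$ or the error term are optimal.

The theorem follows from four propositions. Put
$$M=T^{1/3},\qquad \ell=\log^2T,$$
and call a quantity *negligible* if it is at most $Ce^{-c\ell}$. A negligible quantity stays negligible when multiplied by a fixed power of $T$.

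For a binary word $y$ of any length, let $L(y)$ be the maximum of $\mathrm{Ber}_\theta(y)$ over nondecreasing $\theta$. The Shtarkov sum and the NML distribution of one ordering are
$$I_T=\sum_{y\in\{0,1\}^T}L(y),\qquad P(y)=L(y)/I_T .$$
For a unit vector $u$ with distinct projections $\langle u,x_t\rangle$, let $y^u$ list the labels in increasing order of these projections. Set $P_u(y)=P(y^u)$.

The first proposition is a normalization, derived from classical identities in Appendix A.

**Proposition 2.** $\log I_T=\frac32(\pi^2T)^{1/3}-\frac7{18}\log T+O(1)$.

The next two locate the angle at which directions separate. A permutation $\sigma$ acts on words by moving the letter in position $t$ to position $\sigma(t)$.

**Proposition 3.** *If $|\sigma(t)-t|\le M/(2\ell^4)$ for all $t$, then $P\{y:L(y)>3600\,L(\sigma y)\}$ is negligible.*

**Proposition 4.** *There is a constant $C_0$ such that $\mathbb E\sum_y\min(P_u(y),P_v(y))$ is negligible for all fixed unit vectors $u,v$ with $\sin\angle(u,v)\ge C_0\ell^3/M^2$.*

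The last one measures the effect of a finite radius. Let $D_u^R(y)\ge0$ be $\log L(y^u)$ minus the largest log-likelihood of $y$ over $p\in\mathcal P$ with $w=Ru$.

**Proposition 5.** *Let $1\le R<\infty$.*

*(a) Outside a negligible set of designs, $r_T^R\ge\log I_T-C\ell^{3/2}(1+M/\sqrt R)$.*

*(b) If $R\ge M^2\ell^{9/2}$, then $\mathbb E\,P_u(D_u^R>1)\le C\ell^{-3/2}$ for every fixed $u$.*

*(c) If $R\le M^2/\ell^4$, then outside a negligible set of designs, $r_T^R\le\log I_T-cM/(\ell\sqrt R)$.*

We also use a standard fact about spacings, proved in Appendix B.

**Lemma 6.** *There is a constant $\rho<1$ such that the following holds outside a negligible set of designs, simultaneously for all unit $u$. Let $a_1\le\dots\le a_T$ be the sorted projections on $u$.*

- *If $s-t\ge\ell$, then $a_s-a_t\ge c(s-t)/T$.*
- *If $s-t\ge\ell$ and $s,t\in[T/5,4T/5]$, then $a_s-a_t\le C(s-t)/T$.*
- *If $t\in[T/5,4T/5]$, then $|a_t|\le\rho$.*

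*Proof of Theorem 1.* The hyperplanes $(x_s-x_t)^\perp$ cut $\mathbb R^d$ into at most $T^{2d}$ open cells. Choose a unit vector $v$ in each. Every $w$ lies in the closure of some cell, and every expert with weight $w$ is nondecreasing in the ordering of that cell. Hence
$$S_R\le I_T\sum_y\max_vP_v(y).$$

Take a deterministic $\delta$-net $U$ of the sphere with $\delta=c/(M^2\ell^4)$ and $|U|\le C\delta^{-(d-1)}$. Let $u(v)\in U$ be within $\delta$ of $v$. If $v$ and $u(v)$ order $x_s,x_t$ differently, then $|\langle u(v),x_s-x_t\rangle|\le2\delta$. On the event of Lemma 6, and for small $c$, the two ranks of any point therefore differ by at most $M/(2\ell^4)$. By Proposition 3,
$$\frac{S_R}{I_T}\le3600\,|U|+\sum_vP_v\big(P_v>3600\,P_{u(v)}\big)\le3600\,|U|+1 .$$
Thus $\bar r_T^R\le\log I_T+\frac23(d-1)\log T+O(\log\log T)$ for all $R$.

For the lower bound in (i), monotonicity in $R$ lets us take $R=M^2\ell^{9/2}$. Now let $U$ be a deterministic set of order $(M^2/\ell^3)^{d-1}$ directions, any two of which satisfy the hypothesis of Proposition 4. Nonnegative numbers satisfy $\max_u\alpha_u\ge\sum_u\alpha_u-\sum_{u\ne v}\min(\alpha_u,\alpha_v)$. Therefore
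$$\frac{eS_R}{I_T}\ge\sum_y\max_{u\in U}P_u(y)\mathbf 1\{D_u^R(y)\le1\}\ge\sum_{u\in U}P_u(D_u^R\le1)-\sum_{u\ne v}\sum_y\min(P_u,P_v).$$
By Propositions 4 and 5(b) and Markov's inequality, the right side is at least $|U|/2-1$ with probability $1-O(\ell^{-3/2})$. On the remaining event, apart from a negligible part, Proposition 5(a) gives $r_T^R\ge\log I_T-C\ell^{3/2}$. Hence $\bar r_T^R\ge\log I_T+\log|U|-O(1)$. Proposition 2 now gives (i).

In (ii) we have $M/(\ell\sqrt R)\ge\ell$, while $\bar r_T^\infty-\log I_T=O(\log T)$ by (i). The two bounds therefore follow from Proposition 5(a) and (c). ∎

## 3 Analysis and preliminary results

### 3.1 Poisson representation of the Shtarkov sum

A *face of slope $q$* is either the empty word or a binary word of mean $q$ whose nonempty prefixes all have mean at least $q$. Every word is uniquely a concatenation of nonempty faces with strictly increasing slopes. These are the linear pieces of the greatest convex minorant of its partial sums.

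The maximizer $\hat\theta$ in the definition of $L(y)$ assigns to each position the slope of its face (Ayer et al., 1955). In particular, $L$ is multiplicative over faces. For rational $q\in[0,1]$, the Bizley–Spitzer identity states that
$$\sum_{\omega\text{ face of slope }q}z^{|\omega|}=\exp\sum_{n\ge1:\ nq\in\mathbb Z}\binom n{nq}\frac{z^n}n .\tag{1}$$
Put $b(n,i)=\binom ni(i/n)^i(1-i/n)^{n-i}$ and $b_n=\sum_{i=0}^nb(n,i)$. Weighting the faces by $L$ and multiplying over $q$ gives
$$F(z):=\sum_yL(y)z^{|y|}=\exp\sum_{n\ge1}b_n\frac{z^n}n .\tag{2}$$

Let $\tau=\frac12(\pi/T)^{2/3}$. Define a probability measure on all finite words by $\mathbb B(y)=L(y)e^{-\tau|y|}/F(e^{-\tau})$. Then $P$ is $\mathbb B$ conditioned on length $T$. Appendix A shows that this length has probability of order $T^{-5/6}$, so
$$P(y)\le T\,\mathbb B(y).\tag{3}$$

Under $\mathbb B$, faces of different slopes are independent. By (1), the length of the face of slope $q$ can be realized as $\sum_nn\,\Pi_{n,nq}$, where the $\Pi_{n,i}$ are independent Poisson variables with means
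$$\lambda_{n,i}=e^{-\tau n}b(n,i)/n .$$
Given their lengths, the faces are independent and uniformly distributed. By (1) there are at least $\binom n{nq}/n$ faces of length $n$ and slope $q$. Also $b(n,nq)\ge1/(n+1)$, since it is the largest term of a binomial distribution. Hence
$$\text{a uniform face of length }n\text{ and slope }q\text{ has law at most }n(n+1)\,\mathrm{Ber}_{(q,\dots,q)}.\tag{4}$$

### 3.2 Typical words and the cost of smoothing

Let $\phi(q)=\arcsin\sqrt q$. Call $y\in\{0,1\}^T$ *typical* if
$$\phi(\hat\theta_s)-\phi(\hat\theta_t)\le\ell/M\qquad\text{whenever }0\le s-t\le M^2,\tag{5}$$
and if every interval $V$ of positions satisfies
$$\Big|\sum_{t\in V}(y_t-\hat\theta_t)\Big|\le2\ell\Big(1+\Big(\sum_{t\in V}\hat\theta_t(1-\hat\theta_t)\Big)^{1/2}\Big).\tag{6}$$
Let $N(q)$ be the total length of the faces of slope less than $q$. The next two lemmas are proved in Appendix B.

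**Lemma 7.** *The $P$-probability that $y$ is not typical is negligible.*

**Lemma 8.** *The event $\mathcal O=\{N(1/4)\ge0.3T,\ N(3/4)\le0.7T\}$ satisfies $\mathbb B(\mathcal O^c)\le Ce^{-cM}$.*

We shall compare likelihoods level by level, through the identity
$$\log\mathrm{Ber}_{\theta'}(y)-\log\mathrm{Ber}_\theta(y)=\sum_t\int_{\theta'_t}^{\theta_t}\frac{q-y_t}{q(1-q)}\,dq.\tag{7}$$

**Lemma 9.** *Let $y$ be typical and let $1\le m\le M^2$ be an integer. Let $\theta$ be nondecreasing. Suppose that each $\theta_t$ lies between $\hat\theta_t$ and $1/2$, and that $\hat\theta_{t-m}\le\theta_t\le\hat\theta_{t+m}$, with indices truncated to $[1,T]$. Let $A$ be the set of levels $q$ lying strictly between $\hat\theta_t$ and $\theta_t$ for some $t$. Then*
$$\log L(y)-\log\mathrm{Ber}_\theta(y)\le C\ell\sqrt m\int_A\phi'(q)\,dq .$$

*Proof.* Use (7) with $\theta'=\hat\theta$. A level $q<1/2$ contributes through $V=\{t:\hat\theta_t<q<\theta_t\}$. This is an interval, and it has at most $m$ positions because $t\in V$ implies $\hat\theta_{t+m}>q$. We claim that
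$$\sum_{t\in V}(q-y_t)\le6\ell\sqrt{mq}.$$
If $mq<1$, the sum is at most $mq\le\sqrt{mq}$. Otherwise (6) gives $\sum_V(\hat\theta_t-y_t)\le4\ell\sqrt{mq}$. For $t\in V$, (5) gives
$$q-\hat\theta_t\le2\sqrt q\,\big(\sqrt q-\hat\theta_t^{1/2}\big)\le2\sqrt q\,\ell/M.$$
Since $m\le M^2$, these terms sum to at most $2\ell\sqrt{mq}$, which proves the claim.

Dividing by $q(1-q)$ gives at most $C\ell\sqrt m\,\phi'(q)$. Levels above $1/2$ are symmetric. ∎

### 3.3 Proof of Proposition 3

**Permutations within blocks.** Suppose first that $\sigma$ preserves each block of a partition of $[1,T]$ into intervals of length at most $m\le M/\ell^4$. We show that
$$P\{L(y)>60L(\sigma y)\}\ \text{ is negligible.}\tag{8}$$
Let $O$ be the set of words with a prescribed number of ones in each block. The uniform measure $\mu$ on $O$ is a product over blocks and is invariant under $\sigma$.

Take $y,y'\in O$ with $y$ typical, and let $\hat\theta$ be the fit of $y$. On each block $W$ where $y$ and $y'$ differ, replace $\hat\theta$ by the point of $[\hat\theta_{\min W},\hat\theta_{\max W}]$ nearest to $1/2$. The resulting $\theta$ satisfies the hypotheses of Lemma 9, and $\mathrm{Ber}_\theta(y)=\mathrm{Ber}_\theta(y')\le L(y')$. Therefore
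$$\log L(y)-\log L(y')\le\sum_{W:\ y_W\ne y'_W}c_W(y),\qquad c_W(y)=C\ell\sqrt m\,\big(\phi(\hat\theta_{\max W})-\phi(\hat\theta_{\min W})\big).$$
These increments of $\phi$ are at most $\ell/M$ each and at most $\pi/2$ in total. So $\sum_Wc_W(y)^2\le C\ell^3m/M\le C/\ell$.

Talagrand's inequality for a product measure states that $\mu(A)\,\mu\{y:\mathrm{dist}(y,A)\ge s\}\le e^{-s^2/4}$, where
$$\mathrm{dist}(y,A)=\sup_{\alpha\ge0,\ \|\alpha\|\le1}\ \min_{y'\in A}\sum_W\alpha_W\mathbf 1\{y_W\ne y'_W\}.$$
Let $f=P(\cdot\mid O)/\mu$, which is proportional to $L$ on $O$. For $a>0$ and $j\ge1$ we obtain
$$\mu(f\le a)\ \mu(\text{typical},\ f\ge ae^j)\le e^{-cj^2\ell}.\tag{9}$$
Markov's inequality gives $\mu(f\le2)\ge1/2$, and so
$$P(\text{typical},\ f\ge2e\mid O)\le\sum_{j\ge1}4e^{j+1}e^{-cj^2\ell},\tag{10}$$
which is negligible.

By Lemma 7, the sets $O$ with $P(\text{typical}\mid O)<1/2$ have negligible total mass, so we discard them. Since $P(f<1/4\mid O)\le1/4$, (10) gives
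$$P(\text{typical},\ 1/4\le f<2e\mid O)\ge1/5.$$
Hence $\mu(\text{typical},\ f\ge1/4)\ge1/(10e)$, and (9) shows that $\mu(f\le1/(4e))$ is negligible. By the invariance of $\mu$,
$$P\big(f(y)<2e,\ f(\sigma y)\le1/(4e)\mid O\big)\le2e\,\mu\big(f\le1/(4e)\big)$$
is negligible too. As $8e^2<60$, this proves (8).

**Bounded displacement.** Put $m_0=\lfloor M/(2\ell^4)\rfloor$. We write $\sigma$ as a product of two block permutations, a standard device for banded matrices (cf. Strang, 2010).

For each multiple $n$ of $2m_0$, the permutation $\sigma$ moves equally many positions across $n+\frac12$ in each direction. They all lie in $(n-m_0,n+m_0]$. Let $\sigma_1$ exchange them in pairs. Then $\sigma_1$ preserves the intervals $(n-m_0,n+m_0]$, and $\sigma_2=\sigma\sigma_1^{-1}$ preserves the intervals $(n,n+2m_0]$.

Suppose $L(y)>3600L(\sigma y)$ and put $y'=\sigma_1y$. Either $L(y)>60L(y')$, or else $P(y)\le60P(y')$ and $L(y')>60L(\sigma_2y')$. Both cases have negligible probability by (8). ∎

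### 3.4 A switching lemma

Propositions 4 and 5(c) both rest on one operation, which sharpens a step of the fitted staircase.

Let $m\ge\ell^3$ be an integer. An *$m$-system* is a family of disjoint intervals $W\subset[1,T]$, called windows, with two properties.

- Each window has length at most $M^2/2$. It contains three disjoint sets $W^-,W^0,W^+$, lying in this order from left to right, with $|W^-|=|W^+|=m$.
- Among any $\lfloor M^2\rfloor$ consecutive integers in $[T/4,3T/4]$, at least $cM^2$ lie in $\bigcup_WW^0$.

Fix an $m$-system and put
$$J=\lceil M\rceil,\qquad h=\frac1{10J},\qquad k=\lfloor\sqrt m/\ell\rfloor,\qquad\gamma=4hk\le1 .$$
Cut $[1/4,3/4)$ into consecutive half-open intervals $Q_1,\dots,Q_J$ of length $5h$. Add $Q_0=[0,1/4)$ and $Q_{J+1}=[3/4,1]$. Let $\mathcal A_j$ be the set of words whose nonempty faces all have slopes in $Q_j$.

Concatenation is a bijection from $\prod_j\mathcal A_j$ to the set of all words, and $L$ is multiplicative over the segments $y^{(j)}\in\mathcal A_j$. Under $\mathbb B$ the segments are independent, with laws $\mathbb B_j(\omega)\propto L(\omega)e^{-\tau|\omega|}$.

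The *offset* $N_j$ is the total length of the segments before $y^{(j)}$. Call an offset *admissible* if it lies in $[0.3T,0.7T]$. On $\mathcal O$ all of $N_1,\dots,N_J$ are admissible. Suppose that functions $f_j\ge0$ satisfy $\sum_\omega\mathbb B_j(\omega)f_j(\omega,N)\le1-\varepsilon$ for all $1\le j\le J$ and all admissible $N$. Conditioning successively on the earlier segments then gives
$$\mathbb E_{\mathbb B}\Big[\mathbf 1_{\mathcal O}\prod_{j=1}^Jf_j(y^{(j)},N_j)\Big]\le e^{-\varepsilon J}.\tag{11}$$

**Lemma 10.** *Let $1\le j\le J$, and place the words of $\mathcal A_j$ at an admissible offset $N$. There are a set $G\subset\mathcal A_j$ with $\mathbb B_j(G)\ge c$ and a nonnegative matrix $K$ on $G\times\mathcal A_j$, with row sums $1$ and column sums at most $C$, such that $K(\omega,\omega')>0$ implies the following.*

*(i) For some window $W\subset(N,N+|\omega|]$, the word $\omega'$ arises from $\omega$ by flipping $k$ ones in $W^-$ and $k$ zeros in $W^+$.*

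*(ii) $L(\omega')\ge e^\gamma L(\omega)$.*

*Proof.* Write $Q_j=[q,q+5h)$. Let $G$ consist of the words with exactly two nonempty faces such that:

- the lengths $n_1,n_2$ lie in $[M^2,2M^2]$;
- the slopes satisfy $q_1\in[q+h,q+2h]$ and $q_2\in[q+3h,q+4h]$;
- $N+n_1\in W^0$ for some window $W$;
- the numbers $\alpha,\beta$ of ones in $W^-,W^+$ are within $\ell\sqrt m$ of $mq_1,mq_2$ respectively.

Since $|W|\le M^2/2$, the window lies inside the word, with $W^-$ in the first face and $W^+$ in the second.

*The mass of $G$.* By Stirling's formula, $b(n,i)$ has order $n^{-1/2}$ for $i/n\in[1/4,3/4]$. The total Poisson mean of the pairs with $i/n\in Q_j$ is thus at most
$$C\sum_ne^{-\tau n}n^{-3/2}(1+n/M)\le C.$$
For each of the two faces, the first three conditions allow at least $cM^2\cdot cM$ pairs $(n,i)$, each with $\lambda_{n,i}\ge cM^{-3}$. So with probability at least $c$ there is exactly one Poisson point of each kind and no other with slope in $Q_j$. Given this, the fourth condition fails with negligible probability, by (4) and Hoeffding's inequality.

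*The switch.* Let $K(\omega,\cdot)$ be uniform over the $\binom\alpha k\binom{m-\beta}k$ words described in (i), for the window $W$ containing $N+n_1$.

A word belongs to $\mathcal A_j$ exactly when its nonempty prefixes have mean at least $q$ and its nonempty suffixes have mean less than $q+5h$. For $\omega$ both conditions hold with margin $h$. A prefix or suffix whose sum changes has length at least $M^2/2$, so its mean changes by at most $2k/M^2<h$. Hence $\omega'\in\mathcal A_j$.

Evaluating the fit of $\omega$ on $\omega'$ gives
$$L(\omega')\ge L(\omega)\exp\big(k(\operatorname{logit}q_2-\operatorname{logit}q_1)\big)\ge e^{4hk}L(\omega),$$
which is (ii).

*Column sums.* The function $t\mapsto\sum_{s\le t}\omega_s-(q+5h/2)t$ has its unique minimum at $n_1$. The switch lowers this function by at most $k$ everywhere and by exactly $k$ at $n_1$. So $\omega'$ determines $n_1$, and hence $W$, $\alpha$ and $\beta$. Its column sum is at most
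$$\frac{\binom{m-\alpha+k}k}{\binom{m-\beta}k}\cdot\frac{\binom{\beta+k}k}{\binom\alpha k}\le\Big(1+\frac{C\ell}{\sqrt m}\Big)^{2k}\le C,$$
because $\alpha,\beta\in[m/5,4m/5]$ and $|\alpha-\beta|\le2\ell\sqrt m+5hm\le3\ell\sqrt m$. ∎

### 3.5 Proof of Proposition 4

Let $m=\lceil M\ell^3\rceil$. We first separate $P$ from every locally exchangeable measure.

**Lemma 11.** *For every $m$-system there is a set $E\subset\{0,1\}^T$ with the following properties. The mass $P(E^c)$ is negligible. The mass $Q(E)$ is negligible for every probability measure $Q$ that is invariant under all permutations of each set $W^-\cup W^+$.*

*Proof.* Place $\mathcal A_j$ at offset $N$. Call two of its words equivalent if they have the same length and differ by permutations of the sets $W^-\cup W^+$, for windows $W$ inside the word. Let $\bar{\mathbb B}_j(\omega,N)$ be the average of $\mathbb B_j$ over the class of $\omega$. This is again a probability measure on $\mathcal A_j$.

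Put $H^2=\sum_\omega\big(\mathbb B_j(\omega)^{1/2}-\bar{\mathbb B}_j(\omega,N)^{1/2}\big)^2$. Switching stays within a class, where $\bar{\mathbb B}_j$ is constant. For admissible $N$, Lemma 10 therefore gives
$$c\gamma^2\le\sum_{\omega,\omega'}K(\omega,\omega')\big(\mathbb B_j(\omega')^{1/2}-\mathbb B_j(\omega)^{1/2}\big)^2\le2(1+C)H^2 .$$
Consequently $\sum_\omega(\mathbb B_j\bar{\mathbb B}_j)^{1/2}=1-H^2/2\le1-c\gamma^2$. Define
$$Z(y)=\prod_{j=1}^J\frac{\mathbb B_j(y^{(j)})}{\bar{\mathbb B}_j(y^{(j)},N_j)}.$$
Since $J\gamma^2\ge cm/(M\ell^2)\ge c\ell$, (11) gives $\mathbb E_{\mathbb B}[\mathbf 1_{\mathcal O}Z^{-1/2}]\le e^{-c_1\ell}$ for a constant $c_1>0$.

Let $E=\{y\in\{0,1\}^T:Z(y)>e^{c_1\ell}\}$. By Markov's inequality, Lemma 8 and (3), $P(E^c)$ is negligible.

Now partition $\{0,1\}^T$ by fixing the two outer segments and the class of each inner segment. Each part is a product of classes, so $Z$ has average $1$ on it. The measure $Q$ is constant on each part. Thus $\mathbb E_QZ=1$ and $Q(E)\le e^{-c_1\ell}$. ∎

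It remains to show that labels drawn from $P_v$ are locally exchangeable in the ordering of $u$, once we average over the design. We do this by moving features in a direction orthogonal to $v$.

Let $\xi\perp v$ be the unit vector in the plane of $u,v$ with $\langle\xi,u\rangle=\sin\angle(u,v)$. Use the linear coordinates $(x^\perp,a)$, where $x^\perp$ is the projection of $x$ on $\xi^\perp$ and $a=\langle u,x\rangle$. Note that $\langle v,x\rangle$ depends only on $x^\perp$.

Cut space into slabs $i\eta\le a<(i+1)\eta$, where $\eta=C_1m/T$. Each slab is a union of line segments parallel to $\xi$, of length $\eta/\langle\xi,u\rangle\le2C_1/C_0$. Let $\Omega$ be the union of those line segments that lie entirely in the unit ball. For $C_0$ large compared with $C_1$, the set $\Omega$ contains the ball of radius $(1+\rho)/2$.

Independently mark each $X_t$ as *free* with probability $g_-\mathbf 1_\Omega(X_t)/g(X_t)$. A free point is then uniform on $\Omega$. Let $\mathcal F$ be generated by the sorted $a$-coordinates together with their marks.

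Cut each slab that meets $\{|a|\le\rho\}$ into three slabs of equal width. For large $C_1$, Chernoff's bound shows that, outside a negligible event, each third contains at least $m$ free points and at most $Cm$ points in all. Define the windows as follows:

- $W$ is the set of $u$-ranks in the slab;
- $W^0$ is the set of ranks in its middle third;
- $W^-$ and $W^+$ are the first $m$ free ranks in its left and right thirds.

By Lemma 6 the windows cover $[T/5,4T/5]$. Since $m=o(M^2)$, they form an $\mathcal F$-measurable $m$-system outside a negligible event. Let $E$ be the set that Lemma 11 assigns to this system.

If $y$ is drawn from $P_u$, then $y^u$ has law $P$ given the design and the marks. So $y^u\notin E$ has negligible probability.

Suppose instead that $y$ is drawn from $P_v$. Condition on the marks, on the points that are not free, and on the slab and the coordinate $X_t^\perp$ of each free point. The $a$-coordinates of the free points are then independent and uniform in their slabs. They remain so given $y$, because $P_v$ depends only on the $X_t^\perp$.

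Condition further on the unordered set of free $a$-coordinates in each slab. This determines $\mathcal F$, and the values are assigned to the free points of each slab in uniformly random order. Hence the law of $y^u$ given $\mathcal F$ is invariant under permutations of each $W^-\cup W^+$. By Lemma 11, $y^u\in E$ has negligible probability.

Finally,
$$\sum_y\min(P_u,P_v)\le P_u(y^u\notin E)+P_v(y^u\in E).$$
Taking expectations completes the proof. ∎

### 3.6 Proof of Proposition 5

**Parts (a) and (b).** Fix $u$ and index the labels in its ordering. Under $P_u$ the word $y$ then has law $P$ and is independent of the sorted projections $a_1<\dots<a_T$.

If $R\le C_2\ell$ for a constant $C_2$, part (a) follows from $r_T^R\ge0$ and $\log I_T\le CM$. So let $R>C_2\ell$, with $C_2$ large. Define
$$p_-(a)=\max_s\Big[\min(\hat\theta_s,\tfrac12)-\tfrac R2(a_s-a)_+\Big],\qquad p_+(a)=\min_s\Big[\max(\hat\theta_s,\tfrac12)+\tfrac R2(a-a_s)_+\Big].$$
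The function $p_-+p_+-\frac12$, clipped to $[0,1]$, is nondecreasing and $R$-Lipschitz. It therefore defines an expert with $w=Ru$. Let $\theta_t$ be its value at $a_t$.

If $\hat\theta_t\le1/2$, then $p_+(a_t)=1/2$ and $\hat\theta_t\le\theta_t=p_-(a_t)\le1/2$. The maximum defining $p_-(a_t)$ is attained at some $s\ge t$. The case $\hat\theta_t\ge1/2$ is symmetric. In both cases we get an index $s$ such that $\theta_t$ lies between $\hat\theta_t$ and $\hat\theta_s$, and
$$\frac R2|a_s-a_t|\le|\hat\theta_s-\hat\theta_t|\le\frac\ell M+\frac{2\ell|s-t|}T.\tag{12}$$
The last inequality holds for typical $y$, by (5).

On the event of Lemma 6, (12) and $R>C_2\ell$ force
$$|s-t|\le\max(\ell,\ C\ell M^2/R)\le M^2.$$
Lemma 9 then gives $D_u^R\le C\ell^{3/2}(1+M/\sqrt R)$ for all typical $y$. Summing over these words and using Lemma 7 proves (a).

If $R\ge M^2\ell^{9/2}$, the same bounds give $|s-t|\le\ell$ and $|a_s-a_t|\le\varepsilon:=4\ell/(MR)$. Moving a probability a distance $x$ towards $1/2$ lowers the log-likelihood of either label by at most $2x$. So, outside a negligible event,
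$$D_u^R\le2\sum_{0<|s-t|\le\ell}|\hat\theta_s-\hat\theta_t|\,\mathbf 1\{|a_s-a_t|\le\varepsilon\}.$$
The projections have bounded density, so a given spacing is at most $\varepsilon$ with probability at most $CT\varepsilon$. Monotonicity gives $\sum_{0<|s-t|\le\ell}|\hat\theta_s-\hat\theta_t|\le2\ell^2$. By independence, the right side has mean at most $C\ell^3M^2/R\le C\ell^{-3/2}$. Markov's inequality proves (b).

**Part (c).** Take $m=\lfloor c_2M^2/R\rfloor\ge\ell^3$, with $c_2$ small. Fill $[T/5,4T/5]$ with consecutive windows of length $3m$, each cut into thirds. This is an $m$-system.

On the event of Lemma 6, every expert of $\mathcal H_R$, read in the ordering of its cell, varies by at most $CRm/T\le h/4$ on each window. Let $\tilde L(y)$ be the maximum likelihood over nondecreasing vectors with this property. Then $S_R\le T^{2d}\sum_y\tilde L(y)$.

For a segment $\omega$ at offset $N$, define $\tilde L(\omega,N)$ in the same way, using only the windows inside it. Put $f_j(\omega,N)=\tilde L(\omega,N)/L(\omega)\le1$. Then
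$$\tilde L(y)\le L(y)\prod_{j=1}^Jf_j(y^{(j)},N_j).$$

Let $N$ be admissible and $K(\omega,\omega')>0$, and let $\theta$ attain $\tilde L(\omega',N)$. The prefixes of $\omega'$ have mean at least $1/4$ and its suffixes have mean at most $3/4$. By (7), clipping $\theta$ to $[1/4,3/4]$ does not lower its likelihood. Clipping also preserves the constraints, so we may assume that $\theta$ takes values in $[1/4,3/4]$. The logit is $\frac{16}3$-Lipschitz there, and Lemma 10 gives
$$\tilde L(\omega',N)\le e^{\frac{16}3\cdot\frac h4\cdot k}\,\mathrm{Ber}_\theta(\omega)\le e^{\gamma/3}L(\omega)\le e^{-2\gamma/3}L(\omega').$$

Let $G'$ be the set of all such words $\omega'$. The bound on column sums gives
$$C\,\mathbb B_j(G')\ge\sum_{\omega,\omega'} K(\omega,\omega')\mathbb B_j(\omega')\ge\mathbb B_j(G)\ge c.$$
So $f_j(\cdot,N)$ has mean at most $1-c\gamma$. By (3), (11) and Lemma 8,
$$S_R\le T^{2d+1}I_T\big(e^{-cJ\gamma}+Ce^{-cM}\big)\le CT^{2d+1}I_T\,e^{-ck}.$$
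Since $k\ge cM/(\ell\sqrt R)\ge c\ell$, the power of $T$ is absorbed, and (c) follows. ∎

## A Proof of Proposition 2

We use two known expansions. The Bernoulli Shtarkov sum satisfies $b_n=\sqrt{\pi n/2}+\frac23+O(n^{-1/2})$ (Szpankowski, 1998). The function $\sum_{n\ge1}n^{-1/2}e^{-ns}-\sqrt{\pi/s}$ extends analytically to $|s|<2\pi$ (Flajolet and Sedgewick, 2009, Section VI.8). With (2) they give
$$\log F(e^{-s})=\frac\pi{\sqrt{2s}}-\frac23\log s+\kappa(s),$$
where $\kappa$ extends continuously to the rectangle $0\le\operatorname{Re}s\le1$, $|\operatorname{Im}s|\le\pi$.

Put $\nu=T\tau=\frac12(\pi^2T)^{1/3}$, so that $\pi/\sqrt{2\tau}=2\nu$. Cauchy's formula with $s=\tau(1+ix)$ yields
$$\mathbb B(|y|=T)=\frac{I_Te^{-\nu}}{F(e^{-\tau})}=\frac\tau{2\pi}\int_{|x|\le\pi/\tau}e^{\nu\psi(x)}(1+ix)^{-2/3}e^{\kappa(\tau+i\tau x)-\kappa(\tau)}\,dx,$$
where $\psi(x)=2(1+ix)^{-1/2}-2+ix$. Near zero, $\psi(x)=-\frac34x^2+O(|x|^3)$. For all real $x$,
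$$\operatorname{Re}\psi(x)\le2(1+x^2)^{-1/4}-2\le-c\min(x^2,1).$$
The range $|x|\ge1$ thus contributes $O(e^{-c\nu})$. On the rest, rescale $x$ by $\sqrt\nu$ and apply dominated convergence. This gives $\mathbb B(|y|=T)\sim\tau/\sqrt{3\pi\nu}$, which has order $T^{-5/6}$.

Finally, $e^\nu F(e^{-\tau})$ has order $\tau^{-2/3}e^{3\nu}$. So $I_T$ has order $T^{4/9-5/6}e^{3\nu}=T^{-7/18}e^{3\nu}$. ∎

## B Proofs of Lemmas 6–8

*Proof of Lemma 6.* Choose $\rho<1$ with $\mathbb P(\|X_1\|>\rho)\le1/10$. Outside a negligible event, fewer than $T/5$ points have norm above $\rho$. This gives the third assertion.

The density of $\langle u,X_1\rangle$ is at most $C$ everywhere and at least $c$ on $[-\rho,\rho]$. Let $F_u$ be its distribution function. For fixed $u$, the difference $F_u(a_s)-F_u(a_t)$ is a sum of $s-t$ uniform spacings. By Chernoff's bound it lies between $(s-t)/(2T)$ and $2(s-t)/T$, except with probability $2e^{-c(s-t)}$.

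A union bound over the pairs with $s-t\ge\ell$ gives the first two assertions on a $1/T$-net of directions. They extend to all $u$, because moving $u$ by $1/T$ moves each $a_t$ by at most $1/T$. ∎

*Proof of Lemma 7.* Cut $[0,\pi/2]$ into intervals of lengths between $\ell/(4M)$ and $\ell/(3M)$, and let $A$ be one of them. For $0\le i<n$, the increment $\Delta_i=\phi((i+1)/n)-\phi(i/n)$ is at most $C/\sqrt n$. Stirling's formula gives $b(n,i)\ge c\sqrt n\,\Delta_i$. Hence, for $M^2\le n\le2M^2$,
$$\sum_{i:\ \phi(i/n)\in A}b(n,i)\ge c\sqrt n\,\big(|A|-C/\sqrt n\big)\ge c\ell .$$
The corresponding means $\lambda_{n,i}$ add up to at least $c\ell$.

So, outside a $\mathbb B$-negligible event, every such interval contains the value of $\phi$ at the slope of some face of length at least $M^2$. This implies (5): a larger increment would place such a face strictly between positions $t$ and $s$. By (3), the exceptional event is also $P$-negligible.

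For (6), condition on the face lengths. Let $V$ be an interval inside a face of slope $q$. By (4) and Bernstein's inequality,
$$\Big|\sum_{t\in V}(y_t-q)\Big|\le\ell\big(1+\sqrt{|V|q(1-q)}\big)$$
outside a negligible event. Take a union bound over the at most $T^2$ such intervals. A general interval consists of at most two of them together with whole faces, and whole faces contribute zero. ∎

*Proof of Lemma 8.* For fixed $q\in(0,1)$, Stirling's formula gives $\sum_{i<qn}b(n,i)\sim\sqrt{2n/\pi}\,\phi(q)$. Therefore
$$\mathbb E_{\mathbb B}N(q)=\sum_ne^{-\tau n}\sum_{i<qn}b(n,i)\sim\frac2\pi\phi(q)\,T .$$
The right side equals $T/3$ for $q=1/4$ and $2T/3$ for $q=3/4$. For $|x|\le\tau/2$, the Poisson representation gives
$$\log\mathbb E_{\mathbb B}\,e^{x(N(q)-\mathbb E_{\mathbb B}N(q))}\le x^2\sum_nnb_ne^{-\tau n/2}\le Cx^2T/\tau .$$
Chernoff's bound with $x=\pm c\tau$ shows that a deviation of $T/50$ has probability at most $2e^{-cT\tau}\le2e^{-cM}$. ∎
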